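\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,hyperref}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\fb}{\mathbf{e}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\Err}{\mathscr{E}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Hierarchy of Optimal Sensor Rates for\\ Variable-Input Operator Networks in Darcy Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

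\begin{abstract}
Variable-input deep operator networks (VIDONs) read their input function at random sensors. We determine how accurate they can be for the Darcy operator on the torus of dimension $d\ge2$, in worst-case expected $L^2$ error, with exact readings and no limit on network size. Suppose that the permeability ranges over a uniformly elliptic H\"older ball of smoothness $\ell>0$, and that $m$ sensors are placed in independent clusters of at most $k$ points. For fixed $k$, the optimal error then has exact order $m^{-(\ell+1)/d}+m^{-2(k+1)\ell/d}$, where the first term carries a factor $\sqrt{\log m}$ if $d=2$. No randomized adaptive method improves on the first term. Hence independent sensors are optimal exactly when $\ell\ge1/3$, and clusters of size $k$ exactly when $\ell\ge1/(2k+1)$, while fixed sensors never beat $m^{-\ell/d}$. On the Sobolev class of Prasthofer, De Ryck and Mishra, with integer $\ell>d$, the sharp exponent of $1/\varepsilon$ in the number of sensors is $d/(\ell+1)$, in place of their $2(\ell+d)/(\ell-d)$.
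\end{abstract}

\section{Introduction}

Many computations in science amount to evaluating a map between function spaces. A standard example is the Darcy operator, which sends the permeability $a$ of a porous medium to the pressure $u$ of a fluid inside it. Operator learning replaces such a map by a neural network. The network sees only the values of $a$ at finitely many \emph{sensors}, so its accuracy depends on how many sensors there are and on how they are arranged.

DeepONets \cite{deeponet} and Fourier neural operators \cite{FNO} are usually run with one arrangement for all inputs. Prasthofer, De Ryck and Mishra \cite{VIDON} removed this restriction with the variable-input deep operator network (VIDON), which accepts a new set of sensors for each input. They analyzed it with $m$ independent uniform sensors and $p$ trunk nets. For permeabilities in a ball of $H^\ell(\T^d)$ with $\ell>d$, their Theorem 3.3 bounds the expected $L^2$ error by
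\begin{equation}\label{eq:old}
C\big(p^{1-\ell/d}+p^2m^{-1/2}\big),\qquad m\ge p^{1+\ell/d}.
\end{equation}
Accuracy $\varepsilon$ is thus reached with $O(\varepsilon^{-2(\ell+d)/(\ell-d)})$ sensors.

In \eqref{eq:old}, randomness appears as a cost: a Monte Carlo term that no amount of smoothness removes. This leaves open what the best possible bound is, and what happens for the rough permeabilities that the condition $\ell>d$ excludes. There is also a question that arises only for an architecture of this kind. A VIDON can use any random arrangement of sensors, so is it right to draw them independently?

We answer these questions with matching upper and lower bounds. Section \ref{sec:setting} introduces layouts made of independent clusters of $k$ sensors, with the independent sensors of \cite{VIDON} as the case $k=1$. In Section \ref{sec:analysis} we find the exact order of the optimal error for every $k$, on H\"older balls of every smoothness and on the Sobolev balls of \cite{VIDON}, in dimension $d\ge2$. Suitable random sensors gain a full derivative over fixed ones. Clusters of size $k$ achieve this gain if and only if $\ell\ge1/(2k+1)$, so there is an infinite sequence of thresholds $1/3,1/5,1/7,\dots$, and no cluster size is optimal for all H\"older classes. The reason is that the pressure responds to $(k+1)$-point correlations of the medium at scales where the layout shows only $k$ points at a time. Section \ref{sec:configurations} applies the results to sensor configurations tested in \cite{VIDON}. Complete proofs are in the supplementary material (\textbf{SM}).

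\section{Variable-input networks and sensor layouts}\label{sec:setting}

\paragraph{Setting.} Let $d\ge2$ and $\T^d=\R^d/\Z^d$. Fix $\lambda\in(0,1)$ and a smooth function $f\ne0$ of mean zero. The Darcy operator is $\cG:a\mapsto u$, where
\begin{equation}\label{eq:darcy}
-\nabla\cdot(a\nabla u)=f\quad\text{on }\T^d,\qquad \int_{\T^d}u=0 .
\end{equation}
Its inputs range over
\[
\cA=\{a:\ \|a\|_X\le\lambda^{-1},\ \|a-1\|_{L^\infty}\le1-\lambda\},
\]
where $\|1\|_X=1$ and $X$ is one of the following spaces:
\begin{itemize}
\item the H\"older space $C^\ell(\T^d)$ with any $\ell>0$, read as $C^{\ell-1,1}$ if $\ell$ is an integer;
\item the Sobolev space $H^\ell(\T^d)$ with an integer $\ell>d$.
\end{itemize}
The second case is the class of \cite{VIDON}, on a torus of unit volume. These assumptions hold throughout. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d,\ell,\lambda,f$ and the cluster size $k$. We put $\Lambda(t)=\sqrt{\log(2+t)}$ if $d=2$ and $\Lambda(t)=1$ if $d\ge3$.

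\paragraph{VIDON.} Given the readings $(x_j,a(x_j))$, a VIDON forms the encodings $\Psi_j=\Psi_c(x_j)+\Psi_v(a(x_j))$ and pools them in $H$ heads,
\[
z^{(i)}=\frac{\sum_j\exp(\omega^{(i)}(\Psi_j))\,V^{(i)}(\Psi_j)}{\sum_j\exp(\omega^{(i)}(\Psi_j))}\in\R^p,\qquad 1\le i\le H.
\]
Its output is
\begin{equation}\label{eq:vidon}
\cN=\tau_0+\sum_{i=1}^p\beta_i\tau_i,\qquad \beta=\Phi(z^{(1)},\dots,z^{(H)}).
\end{equation}
Here $\Psi_c,\Psi_v,\omega^{(i)},V^{(i)},\Phi$ and the trunk nets $\tau_i$ are tanh multilayer perceptrons. We restrict $p$, but not $H$ or the sizes of these perceptrons.

\paragraph{Layouts and methods.} A \emph{layout} is a finite random list of points of $\T^d$ whose law does not depend on $a$. A \emph{$k$-cluster layout} consists of a fixed number of mutually independent groups, each of at most $k$ points. The law of each group is arbitrary. For example, a group can model an instrument that takes $k$ nearby measurements wherever it is put down.

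A \emph{method} is any measurable map that turns the locations, the exact readings and an independent random seed into a function $\hat u\in L^2(\T^d)$. An \emph{adaptive} method may also choose each location from the seed and the earlier readings. As in \eqref{eq:old}, the error of a method is
\[
\sup_{a\in\cA}\E\|\cG(a)-\hat u\|_{L^2(\T^d)} .
\]
Let $\Err_k(m,p)$ be the infimum of this error over all $k$-cluster layouts with at most $m$ sensors and all VIDONs \eqref{eq:vidon} with $p$ trunk nets.

\paragraph{Related work.} Upper bounds for DeepONets and Fourier neural operators on elliptic problems are proved in \cite{LMK,KLM}. SetONet \cite{setonet} is a later set-based architecture, with a universality theorem for fixed sensors. Recent lower bounds concern the pooled dimension of set networks \cite{SNS} or the number of training pairs; see the survey \cite{BFN}. These resources differ from the number of sensors per input, which limits the accuracy even when the operator is known.

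The closest results come from information-based complexity. Heinrich \cite{Heinrich} studied the randomized complexity of elliptic equations with a known smooth operator and sampled data, which is a linear problem. Krieg, Novak and Sonnleitner \cite{KNS} proved that independent uniform points match the best randomized points for integration and approximation in Sobolev spaces, apart from one logarithmic loss; see also \cite{KU}. Blanchet et al.\ \cite{BCLY} treated moments $\int a^q$, which are nonlinear but local. We show that the optimality of independent points can fail by a power of $m$ for the Darcy operator, which is both nonlinear and nonlocal. Mourrat \cite{Mourrat} proved query lower bounds for the homogenized matrix of a random medium, where the target is determined by the law of the medium. We know of no earlier publication that gives the rates below or the thresholds in the cluster size.

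Several of our tools are borrowed. Random signs on disjoint bumps go back to Bakhvalov \cite{Bakhvalov}, and our pilot approximation follows \cite{KNS}. Expanding a functional around a pilot and estimating the terms by U-statistics is standard in statistics \cite{BR,BM}. Shen et al.\ \cite{SGWH} showed that the close pairs of a random design can improve on a regular design in variance estimation, and the same effect drives our case $k=1$. Expansions of effective conductivity in multipoint correlations are classical \cite{Milton}. So are the use of parity to build $k$-wise independent signs and the use of coefficient differences to weaken a singular kernel, as in Levi's parametrix. Our own steps are to show that the pressure detects such a parity at every order, and to build an estimator that matches the resulting bound for every $k$.

\section{Rigorous analysis of the sensor complexity}\label{sec:analysis}

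\paragraph{The optimal error.} Our main result, proved in \textbf{SM} \ref{proof:main}, is the sharp form of \eqref{eq:old}.

\begin{theorem}\label{thm:main}
Let $k\ge1$. For all $m,p\ge1$,
\begin{equation}\label{eq:main}
\Err_k(m,p)\asymp p^{-(\ell+1)/d}+\Lambda(m)\,m^{-(\ell+1)/d}+m^{-2(k+1)\ell/d}.
\end{equation}
For $k=1$, the upper bound is attained with $m$ independent uniform sensors. The sum of the last two terms is, up to a constant, a lower bound for every method on every $k$-cluster layout with at most $m$ sensors.
\end{theorem}

The middle term bounds all adaptive methods from below, by Theorem \ref{thm:linear}, and it dominates the last term once $2(k+1)\ell\ge\ell+1$. This gives the thresholds.

\begin{corollary}\label{cor:threshold}
The optimal error of adaptive methods with $m$ sensors has order $\Lambda(m)m^{-(\ell+1)/d}$. VIDONs on $k$-cluster layouts attain this order if $\ell\ge1/(2k+1)$. If $\ell<1/(2k+1)$, every method on such layouts misses it by a positive power of $m$.
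\end{corollary}

The class of \cite{VIDON} lies above all the thresholds.

\begin{corollary}\label{cor:sobolev}
Let $X=H^\ell(\T^d)$ with an integer $\ell>d$. As $\varepsilon\to0$, the least numbers of trunk nets and of independent uniform sensors with which a VIDON reaches error $\varepsilon$ are
\[
p\asymp\varepsilon^{-d/(\ell+1)},\qquad m\asymp\big(\Lambda(1/\varepsilon)/\varepsilon\big)^{d/(\ell+1)} .
\]
\end{corollary}

For $d=2$ and $\ell=3$, this replaces the $O(\varepsilon^{-10})$ sensors of \cite{VIDON} by order $\varepsilon^{-1/2}\log^{1/4}(1/\varepsilon)$. Unlike the theorem in \cite{VIDON}, it comes with no bound on the size of the branch net. We now state the three results from which Theorem \ref{thm:main} follows.

\paragraph{Limits that hold for every layout.} The first two terms of \eqref{eq:main} come from the linear response of the pressure to the permeability.

\begin{theorem}\label{thm:linear}
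\textup{(i)} Every adaptive method with at most $m$ sensors has error $\gtrsim\Lambda(m)m^{-(\ell+1)/d}$.

\textup{(ii)} For every affine subspace $W\subset L^2(\T^d)$ of dimension at most $p$, there is an $a\in\cA$ with $\operatorname{dist}(\cG(a),W)\gtrsim p^{-(\ell+1)/d}$.
\end{theorem}

For $\ell<1$ one cannot just linearize, because the bound on the quadratic remainder exceeds the claimed rate. The proof (\textbf{SM} \ref{proof:linear}) instead controls the effect of flipping one bump, uniformly in the signs of all the others.

\paragraph{Media that $k$ points cannot distinguish.} For an open cube $U\subset\T^d$ and $1/h\in\N$, let $\cQ_h$ be the set of cells of the grid of mesh $h$ that lie in $U$. The next bound applies to any layout, however many sensors it has.

\begin{theorem}\label{thm:parity}
For every integer $k\ge0$ there are an open cube $U$ and constants $c,h_0>0$ with the following property. Let $h\le h_0$ with $1/h\in\N$, and let $\cQ$ consist of at least half of the cells of $\cQ_h$. Suppose that, with probability at least $1/2$, a layout puts at most $k$ sensors in every cell of $\cQ$. Then every method on this layout has error at least $c\,h^{(k+1)\ell}$.
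\end{theorem}

In the proof (\textbf{SM} \ref{proof:parity}), each cell receives $k+1$ bumps of height about $h^\ell$. Their signs are random, with a prescribed product. Any $k$ readings are independent of this product, but it enters the pressure at order $k+1$. We place the bumps on a line parallel to the flow, so that all $(k+1)!$ interactions have the same sign and cannot cancel. Independent clusters rarely meet in cells much smaller than $m^{-2/d}$, which gives the last term of \eqref{eq:main}.

\paragraph{An optimal method.} There are no further obstructions.

\begin{theorem}\label{thm:upper}
For all $k,m\ge1$ there is a method on a $k$-cluster layout with at most $m$ sensors whose error is $\lesssim\Lambda(m)m^{-(\ell+1)/d}+m^{-2(k+1)\ell/d}$. For $k=1$, the layout consists of $m$ independent uniform points.
\end{theorem}

The proof is in \textbf{SM} \ref{proof:upper}. Each cluster is a short random walk with steps on many scales. We expand $\cG(a)$ around a pilot approximation, to order at most $2k+1$. An algebraic identity (Lemma \ref{lem:chains}) rewrites each singular integral in the expansion in terms of integrals over chains of points, in which every edge carries a difference of readings. Each chain is then cut, according to the lengths of its edges, into blocks that single clusters can sample. The identity also allows us to put a second difference on an edge of our choice. This is what raises the exponent from $(2k+1)\ell$ to the optimal $2(k+1)\ell$.

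\section{Comparison of sensor configurations}\label{sec:configurations}

\paragraph{Grids.} The experiments in \cite{VIDON} include fixed grids, grids with missing sensors, perturbed grids and random locations. Theorem \ref{thm:parity} also covers the grid-like cases (\textbf{SM} \ref{proof:main}).

\begin{corollary}\label{cor:grids}
\textup{(i)} If all sensors lie in a fixed set of $m$ points, every method has error $\gtrsim m^{-\ell/d}$.

\textup{(ii)} If each of the $m$ cells of a regular cubic grid contains at most one sensor, every method has error $\gtrsim m^{-2\ell/d}$.
\end{corollary}

\begin{table}[h]
\centering
\caption{Best exponent $\gamma$ in the error $m^{-\gamma/d}$, ignoring the factor $\Lambda(m)$. Names in italics are those of \cite{VIDON}. The second row covers their \emph{Perturbed Grid} provided that each sensor stays in its own cell. In the first two rows we prove only the stated inequality.}
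\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
Layout & $\gamma$ & $\gamma$ for $\ell=1/7$\\
\midrule
\emph{Regular Grid}, \emph{Irregular Grid}, \emph{Missing Data} & $\le\ell$ & $\le1/7$\\
At most one sensor per cell & $\le\min\{\ell+1,2\ell\}$ & $\le2/7$\\
Independent sensors (\emph{Random Locations}) & $\min\{\ell+1,4\ell\}$ & $4/7$\\
Independent pairs & $\min\{\ell+1,6\ell\}$ & $6/7$\\
Independent triples & $\min\{\ell+1,8\ell\}$ & $8/7$\\
Arbitrary, even adaptive & $\ell+1$ & $8/7$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Consequences.} Table \ref{tab:rates} shows that, at every smoothness, a VIDON with independent sensors can converge at a faster polynomial rate than any model with fixed sensors. For $\ell<1$ it also beats every method based on stratified sampling with one point per cell, since stratification removes informative close pairs. The trained networks in \cite{VIDON} did best on regular grids. There is no conflict: those errors are averages over an input distribution at one resolution, whereas ours are worst-case rates.

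\section{Discussion}

For the Darcy operator, variable sensors improve the best achievable rate of convergence, and Theorem \ref{thm:main} says by how much. Independent sensors give the whole improvement down to H\"older exponent $1/3$. Below that, the sensors must be correlated, and the least sufficient cluster size is $\lceil(1-\ell)/(2\ell)\rceil$.

The lower bounds hold for networks of any size, however they are trained. The upper bounds have several limitations. The network depends on $m$ and on the class $\cA$. It is obtained by a compactness argument, and we do not prove that it has polynomial size. Readings and locations are exact, which matters because the estimator takes differences over very short distances. The restriction $d\ge2$ is used in Theorem \ref{thm:parity}, where the interaction of two bumps contains the factor $d-1$. It remains open whether similar hierarchies govern the Allen--Cahn and Navier--Stokes operators of \cite{VIDON}.

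\begin{thebibliography}{99}
\small
\bibitem{Bakhvalov} N.~S. Bakhvalov. On the approximate calculation of multiple integrals. \emph{J. Complexity}, 31:502--516, 2015. Russian original, 1959.
\bibitem{BR} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.}, 23:11--29, 1995.
\bibitem{BCLY} J.~Blanchet, H.~Chen, Y.~Lu, and L.~Ying. When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527, 2023.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BFN} S.~Brugiapaglia, N.~R. Franco, and N.~H. Nelsen. A short tour of operator learning theory: convergence rates, statistical limits, and open questions. arXiv:2603.00819, 2026.
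\bibitem{GM} M.~Giaquinta and L.~Martinazzi. \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}. Edizioni della Normale, 2nd edition, 2012.
\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{Grafakos} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, 3rd edition, 2014.
\bibitem{Heinrich} S.~Heinrich. The randomized information complexity of elliptic PDE. \emph{J. Complexity}, 22:220--249, 2006.
\bibitem{KLM} N.~Kovachki, S.~Lanthaler, and S.~Mishra. On universal approximation and error bounds for Fourier neural operators. arXiv:2107.07562, 2021.
\bibitem{KNS} D.~Krieg, E.~Novak, and M.~Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. arXiv:2108.02055, 2021.
\bibitem{KU} D.~Krieg and M.~Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066, 2026.
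\bibitem{LMK} S.~Lanthaler, S.~Mishra, and G.~E. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.}, 6(1):tnac001, 2022.
\bibitem{FNO} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{ICLR}, 2021.
\bibitem{deeponet} L.~Lu, P.~Jin, and G.~E. Karniadakis. DeepONet: learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193, 2019.
\bibitem{Milton} G.~W. Milton. \emph{The Theory of Composites}. Cambridge University Press, 2002.
\bibitem{Mourrat} J.-C. Mourrat. Efficient methods for the estimation of homogenized coefficients. arXiv:1609.06674, 2016.
\bibitem{VIDON} M.~Prasthofer, T.~De Ryck, and S.~Mishra. Variable-input deep operator networks. arXiv:2205.11404, 2022.
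\bibitem{SGWH} Y.~Shen, C.~Gao, D.~Witten, and F.~Han. Optimal estimation of variance in nonparametric regression with random design. arXiv:1902.10822, 2019.
\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
\bibitem{SNS} A.~Syed, A.~Nambiar, and J.~W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
\bibitem{setonet} S.~Tretiakov, X.~Li, and K.~Kumar. SetONet: a set-based operator network for solving PDEs with variable-input sampling. arXiv:2505.04738, 2025.
\bibitem{deepsets} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~Poczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\newpage
\appendix

\section{Notation and preliminaries}

\subsection{Notation}

We write $\|\cdot\|_q$ for the norm of $L^q(\T^d)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ pairing, and $|x-y|$ for the distance on the torus. Put $\alpha=\min\{\ell,1/2\}$. The class $\cA$ is bounded in $C^\alpha$ and compact in $C(\T^d)$.

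For each pair $\pm\kappa\in\Z^d\setminus\{0\}$, let $\fb_\kappa$ and $\fb_{-\kappa}$ be $\sqrt2\cos(2\pi\kappa\cdot x)$ and $\sqrt2\sin(2\pi\kappa\cdot x)$, in some order. Let $P_K$ be the orthogonal projection onto the modes $0<|\kappa|\le K$. For $K\ge1$ and $v$ of mean zero,
\begin{equation}\label{eq:fourier}
\sum_{0<|\kappa|\le K}|\kappa|^{-2}\asymp K^{d-2}\Lambda(K)^2,\qquad \|v-P_Kv\|_2\le K^{-1}\|\nabla v\|_2 .
\end{equation}

Grid cells are $Q=x_Q+h[0,1)^d$ with $x_Q\in h\Z^d$. For $\psi\in C_c^\infty((0,1)^d)$ put $\psi_Q=\psi((\cdot-x_Q)/h)$. By scaling and disjointness of the supports, all coefficients $|\xi_Q|\le1$ satisfy
\begin{equation}\label{eq:bumps}
\Big\|h^\ell\sum_Q\xi_Q\psi_Q\Big\|_X+\Big\|h^\ell\sum_Q\xi_Q\psi_Q\Big\|_{C^\alpha}\le C_\psi .
\end{equation}
Finally, $w_0=\nabla\cG(1)$. This field is smooth and not identically zero.

\subsection{Elliptic estimates}

We use the classical $L^q$ and Schauder estimates; see \cite[Chapters 5 and 7]{GM} and \cite[Theorem 8.32]{GT}. Let $a\in\cA$ and $\nabla\cdot(a\nabla v)=\nabla\cdot G$ on $\T^d$. Then, uniformly in $a$,
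\begin{equation}\label{eq:elliptic}
\|\nabla v\|_q\le C_q\|G\|_q\quad(1<q<\infty),\qquad \|\nabla v\|_{C^\alpha}\lesssim\|G\|_{C^\alpha}.
\end{equation}
If $B$ is a ball of radius $t\le1/8$ and $G=0$ on the doubled ball $2B$, then
\begin{equation}\label{eq:interior}
\|\nabla v\|_{L^\infty(B)}\lesssim t^{-d/2}\|\nabla v\|_{L^2(2B)} .
\end{equation}
Applying \eqref{eq:elliptic} to $\cG(a)-\cG(1)$ gives
\begin{equation}\label{eq:gradu}
\|\nabla\cG(a)-w_0\|_\infty\lesssim\|a-1\|_{C^\alpha}\lesssim1 .
\end{equation}

If $\ell\notin\N$, Schauder theory bounds $\cG(\cA)$ in $C^{\ell+1}$. If $\ell\in\N$, then $\cG(\cA)$ is bounded in $H^{\ell+1}$. To see this, iterate $-\Delta u=f/a+\nabla\log a\cdot\nabla u$, noting that for both choices of $X$, multiplication by $\nabla\log a$ is bounded on $H^s$ for $0\le s\le\ell-1$. In all cases,
\begin{equation}\label{eq:trunk}
\sup_{a\in\cA}\|\cG(a)-P_K\cG(a)\|_2\lesssim K^{-\ell-1}.
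\end{equation}

\subsection{Auxiliary results}

Let $v_\kappa^a$ be the mean-zero solution of $-\nabla\cdot(a\nabla v^a_\kappa)=\fb_\kappa$. For $a=1$ we write $v_\kappa=\fb_\kappa/(4\pi^2|\kappa|^2)$.

\begin{lemma}\label{lem:test}
For $a\in\cA$ we have $\|\nabla v_\kappa^a-\nabla v_\kappa\|_\infty\lesssim\|a-1\|_{C^\alpha}/|\kappa|$. In particular, $\|\nabla v_\kappa^a\|_\infty\lesssim1/|\kappa|$.
\end{lemma}

\begin{proof}
Put $t=1/|\kappa|$ and $b=\|a-1\|_{C^\alpha}$, and let $g$ be a mollification of $1/a$ at scale $t$. Then
\[
\|ag-1\|_\infty\lesssim bt^\alpha,\qquad \|ag-1\|_{C^\alpha}+\|g-1\|_\infty\lesssim b,\qquad
\|\nabla g\|_\infty\lesssim bt^{\alpha-1},\qquad \|\nabla g\|_{C^\alpha}\lesssim bt^{-1}.
\]
For $i=0,1$ we also have $\|\nabla^iv_\kappa\|_\infty\lesssim t^{2-i}$ and $\|\nabla^iv_\kappa\|_{C^\alpha}\lesssim t^{2-i-\alpha}$. The function $z=v^a_\kappa-gv_\kappa$ solves
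\[
-\nabla\cdot(a\nabla z)=\nabla\cdot\big((ag-1)\nabla v_\kappa+av_\kappa\nabla g\big),
\]
and the field on the right has $C^\alpha$ norm $\lesssim bt$. So $\|\nabla z\|_\infty\lesssim bt$ by \eqref{eq:elliptic}. The remaining difference $\nabla(gv_\kappa)-\nabla v_\kappa=(g-1)\nabla v_\kappa+v_\kappa\nabla g$ is also $O(bt)$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $\bar a\in\cA$, and let $\Pi$ be the orthogonal projection of $L^2(\T^d;\R^d)$ onto $\{\bar a^{1/2}\nabla v:v\in H^1\}$. Then $\Pi$ is bounded on $L^q$ for $1<q<\infty$, uniformly in $\bar a$. Off the diagonal it has a kernel with $|\sK(x,y)|\lesssim|x-y|^{-d}$. For $\rho\in C^\alpha$, the commutators
\[
C^{(1)}=\Pi\rho-\rho\Pi,\qquad C^{(2)}=C^{(1)}\rho-\rho C^{(1)}
\]
are the integral operators with kernels $C^{(\nu)}(x,y)=\sK(x,y)(\rho(y)-\rho(x))^\nu$.
\end{lemma}

\begin{proof}
We have $\Pi G=\bar a^{1/2}\nabla v$ with $\nabla\cdot(\bar a\nabla v)=\nabla\cdot(\bar a^{1/2}G)$, so the first claim is \eqref{eq:elliptic}. Let $B,B'$ be balls of radius $t\le1/8$ with disjoint doubles. By \eqref{eq:interior}, the operator $1_{B'}\Pi1_{2B}$ maps $L^2$ to $L^\infty$ with norm $\lesssim t^{-d/2}$. Its adjoint therefore maps $L^1$ to $L^2$ with the same bound. For $G$ supported in $B'$, a second use of \eqref{eq:interior} gives
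\[
\|\Pi G\|_{L^\infty(B)}\lesssim t^{-d/2}\|\Pi G\|_{L^2(2B)}\lesssim t^{-d}\|G\|_1 .
\]
Hence $\Pi$ has a kernel of size $O(t^{-d})$ on $B\times B'$. Taking $t\asymp|x-y|$ proves the kernel bound.

Now split both $C^{(1)}$ and the proposed integral operator into blocks indexed by pairs of grid cells of side $t$. Blocks for cells that do not touch agree. The other blocks sum to an operator of $L^2$ norm $O(t^\alpha)$ in both cases. For $C^{(1)}$, this follows by subtracting a constant from $\rho$ in each block. For the integral operator, it follows from Schur's test. Letting $t\to0$ proves the claim for $\nu=1$, which implies it for $\nu=2$.
\end{proof}

The next lemma adapts the construction of \cite{KNS} to the moments and classes that we need.

\begin{lemma}\label{lem:pilot}
Let $2\le q<\infty$ if $X=C^\ell$, and let $q=2$ if $X=H^\ell$. From the values of $a\in\cA$ at $n$ independent uniform points, one can select an element $\bar a$ of a fixed finite subset of $\cA$ such that $\E\|a-\bar a\|_q^q\le C_q\,n^{-q\ell/d}$.
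\end{lemma}

\begin{proof}
Divide a cube into $M^d$ equal subcubes and pick one point in each. If $M=M(d,\ell)$ is large, Markov's inequality for polynomials shows that every polynomial of degree less than $\ell$ is bounded on the cube by twice its largest modulus at these points. So least squares fitting at these points is a projection onto such polynomials, bounded in the supremum norm uniformly over the choice of points.

Given $x$, let $Q(x,t)$ be the cube of side $t$ centered at $x$. Let $t(x)$ be the least dyadic $t\in[n^{-1/d},1]$ for which all $M^d$ subcubes of $Q(x,t)$ contain a sensor. Fit a polynomial to the first sensor in each subcube, and let $\tilde a(x)$ be its value at $x$. If there is no such $t$, put $t(x)=\infty$ and $\tilde a(x)=1$.

On $\{t(x)=t\}$, the error $|\tilde a(x)-a(x)|$ is $\lesssim t^\ell$ in the H\"older case, by Taylor's theorem. In the Sobolev case it is $\lesssim t^{\ell-d/2}\|a\|_{H^\ell(Q(x,t))}$, by the Bramble--Hilbert lemma. In both cases the $q$-th power of this deterministic bound has integral $\lesssim t^{q\ell}$ over $x$. Moreover, $\mathbb P(t(x)>t)\le M^d\exp(-n(t/M)^d)$ for each admissible $t$. Thus
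\[
\E\|\tilde a-a\|_q^q\le C_q\Big(e^{-cn}+\sum_{t}t^{q\ell}e^{-cnt^d}\Big)\le C_q'\,n^{-q\ell/d}.
\]
Take a finite $n^{-\ell/d}$-net of $\cA$ in the supremum norm, and let $\bar a$ be an element of it nearest to $\tilde a$ in $L^q$.
\end{proof}

\begin{lemma}\label{lem:realize}
Fix a layout with a deterministic number $m$ of sensors. Suppose that a method has error at most $\varepsilon$ and takes values in the span $W$ of $p$ trigonometric polynomials. Then for every $\varepsilon'>\varepsilon$, some VIDON with $p$ trunk nets has error at most $\varepsilon'$ on this layout.
\end{lemma}

\begin{proof}
Projecting the output onto a large ball of $W$ does not increase the error, so we may assume that it is bounded. Present the sensors in uniformly random order. The conditional law of the original order, given the shuffled locations, does not depend on $a$. Average the method over this law and over its seed. By Jensen's inequality, we get a bounded Borel map with error at most $\varepsilon$, defined on the compact data space $D=([0,1]^d\times[0,2])^m$.

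For $\phi\in C(D;W)$, let $r(\phi,a)$ be its expected error at $a$ on the shuffled data. This is continuous in both arguments and convex in $\phi$. Let $\mathsf P$ be a probability measure on $\cA$. Continuous maps are dense in $L^1$ of the data law under $\mathsf P$, so $\inf_\phi\int r(\phi,a)\,d\mathsf P(a)\le\varepsilon$. The integral is affine and weak-$*$ continuous in $\mathsf P$, and these measures form a compact convex set. The minimax theorem \cite{Sion} therefore gives
\[
\inf_\phi\sup_{a\in\cA}r(\phi,a)=\sup_{\mathsf P}\inf_\phi\int r(\phi,a)\,d\mathsf P(a)\le\varepsilon .
\]
Choose a continuous $\phi$ with error below $\varepsilon'$. Averaging over permutations makes it symmetric without increasing the error.

As in \cite{deepsets}, we now pass to power sums. The empirical means of all monomials of degree at most $m$ determine an unordered list of $m$ points of $\R^{d+1}$. By compactness, $\phi$ is a continuous function of these means. Let $\Psi_c(x)+\Psi_v(y)$ approximate $(x,y)$, put $\omega^{(i)}=0$, and use enough heads for the $V^{(i)}$ to approximate all the monomials. Let $\Phi$ approximate a continuous extension of the resulting coefficient map, let $\tau_0=0$, and let the other $\tau_i$ approximate the trigonometric polynomials. These approximations can be made arbitrarily accurate, uniformly on compact sets, so the VIDON approximates $\phi$ uniformly on $D$.
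\end{proof}

\section{Proofs of Sections \ref{sec:analysis} and \ref{sec:configurations}}

\subsection{Proof of Theorem \ref{thm:linear} (all layouts)}\label{proof:linear}

\begin{proof}
Choose an open cube $U$ on which $|w_0|$ is bounded below, and a nonnegative $\psi\in C_c^\infty((0,1)^d)$ of integral one. Let
\[
a=1+\delta\sum_{Q\in\cQ_h}\xi_Q\psi_Q,\qquad \delta=\epsilon h^\ell,\qquad K=\epsilon/h,
\]
with independent uniform signs $\xi_Q$. The constant $\epsilon<1/2$ is fixed below, and $h$ is always small enough that $K\ge2$ and $\#\cQ_h\asymp h^{-d}$. By \eqref{eq:bumps}, $a\in\cA$ for small $\epsilon$, and $\|a-1\|_{C^\alpha}\lesssim\epsilon$.

\emph{Flipping one sign.} Let $a^\pm$ and $u^\pm$ correspond to $\xi_Q=\pm1$, with the other signs fixed, and put $D_Qu=(u^+-u^-)/2$. The weak formulation of \eqref{eq:darcy} gives
\[
\langle D_Qu,\fb_\kappa\rangle=-\delta\int\psi_Q\,\nabla u^+\cdot\nabla v_\kappa^{a^-},\qquad
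\|\nabla D_Qu\|_2^2\lesssim\delta^2h^d .
\]
By \eqref{eq:gradu} and Lemma \ref{lem:test}, for $0<|\kappa|\le K$,
\[
\langle D_Qu,\fb_\kappa\rangle=-\delta h^d\big(w_0(x_Q)\cdot\nabla v_\kappa(x_Q)+O(\epsilon/|\kappa|)\big).
\]
Here we also used that $w_0\cdot\nabla v_\kappa$ varies by $O(h)$ on $Q$ and that $h\le\epsilon/|\kappa|$. Define the deterministic function
\[
g_Q=-\delta h^d\sum_{0<|\kappa|\le K}\big(w_0(x_Q)\cdot\nabla v_\kappa(x_Q)\big)\fb_\kappa .
\]
Let $\cK$ be either $\{0<|\kappa|\le K\}$ or $\{K/2<|\kappa|\le K\}$, with projection $P_\cK$. Pair the sine and cosine modes, and use the symmetry identity $\sum_{\cK}(w\cdot\kappa)^2|\kappa|^{-4}=d^{-1}|w|^2\sum_\cK|\kappa|^{-2}$. This gives
\begin{equation}\label{eq:flip}
\|P_\cK g_Q\|_2^2\asymp\delta^2h^{2d}\sum_{\kappa\in\cK}|\kappa|^{-2},\qquad
\|P_\cK(D_Qu-g_Q)\|_2\le C\epsilon\|P_\cK g_Q\|_2,
\end{equation}
with constants independent of $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le1/4$, and put $V=\delta^2h^2\Lambda(1/h)^2$. By \eqref{eq:fourier} and \eqref{eq:flip}, for all values of the signs,
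\begin{equation}\label{eq:V}
\|g_Q\|_2^2\asymp h^dV,\qquad \|D_Qu\|_2^2\lesssim\|g_Q\|_2^2+K^{-2}\delta^2h^d\lesssim h^dV .
\end{equation}

\emph{Part (i).} Choose $h\asymp m^{-1/d}$ with $\#\cQ_h\ge2m$. Condition on the seed and on the signs of the cells that the method visits, revealed one at a time. The output $\hat u$ is then fixed, and at least half of the signs remain independent and uniform. Expectations in this part are conditional. Let $u,u'$ be independent copies of the solution, and put $Z=\|u-u'\|_2$. For an unrevealed sign, $\E[\xi_Qu]=\E D_Qu$. Bessel's inequality, \eqref{eq:flip} and \eqref{eq:V} give
\[
\E Z^2=2\E\|u-\E u\|_2^2\ge2\sum_{Q\text{ unrevealed}}\|\E D_Qu\|_2^2\gtrsim V .
\]
By \eqref{eq:V}, flipping one sign changes $Z$ by $O((h^dV)^{1/2})$. The bounded differences inequality \cite[Theorem 6.2]{BLM} then gives $\mathbb P(|Z-\E Z|>t)\le2e^{-ct^2/V}$. Hence $\E Z^4\lesssim(\E Z)^4+V^2\lesssim(\E Z^2)^2$. By H\"older's inequality,
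\[
2\E\|u-\hat u\|_2\ge\E Z\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\gtrsim V^{1/2}\asymp\Lambda(m)m^{-(\ell+1)/d}.
\]
Averaging over the conditioning proves (i).

\emph{Part (ii).} Write $W=\tau_0+W_0$ with $\dim W_0\le p$, and take $\cK=\{K/2<|\kappa|\le K\}$. Let $T$ be the orthogonal projection onto the complement of $P_\cK W_0$ in the range of $P_\cK$. Then $TW_0=0$, and Bessel's inequality gives
\[
\sup_{a\in\cA}\operatorname{dist}(\cG(a),W)^2\ge\E\|T(u-\tau_0)\|_2^2\ge\sum_Q\|T\,\E D_Qu\|_2^2 .
\]
By \eqref{eq:flip}, $\Sigma:=\sum_Q\|P_\cK g_Q\|_2^2\asymp\delta^2h^dK^{d-2}$. Since $2K<1/h$, Parseval's identity on the grid shows that every unit vector $\phi\in L^2$ satisfies
\[
\sum_Q\langle P_\cK g_Q,\phi\rangle^2\lesssim\delta^2h^{2d}\sum_Q|\nabla\Delta^{-1}P_\cK\phi(x_Q)|^2\lesssim\delta^2h^dK^{-2}.
\]
Sum this over an orthonormal basis of $P_\cK W_0$. If $K^d\ge C'p$ with $C'$ large, we obtain $\sum_Q\|Tg_Q\|_2^2\ge\Sigma/2$. By \eqref{eq:flip},
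\[
\Big(\sum_Q\|T\,\E D_Qu\|_2^2\Big)^{1/2}\ge\big(2^{-1/2}-1/4\big)\Sigma^{1/2}\gtrsim h^{\ell+1}.
\]
We can take $h\asymp p^{-1/d}$, which proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:parity} (hidden parity)}\label{proof:parity}

\begin{proof}
Let $\Pi_0=\nabla\Delta^{-1}\nabla\cdot$ be the orthogonal projection onto gradients. If $a=1-b$, then $\nabla u=w_0+\Pi_0(b\nabla u)$. For $\|b\|_\infty\le1/2$, it follows that
\begin{equation}\label{eq:J}
J(a):=\langle f,\cG(a)\rangle=\langle w_0,\nabla u\rangle=\sum_{n=0}^{k+1}\langle w_0,(\Pi_0b)^nw_0\rangle+O(\|b\|_\infty^{k+2}).
\end{equation}
Near the origin, the periodic Green function differs from the Euclidean one by a smooth function. So for small $z=x-y\ne0$, the kernel of $\Pi_0$ is $\sK_0(z)+O(1)$, where
\[
\sK_0(z)=\frac{1}{|\mathbb S^{d-1}|\,|z|^{d}}\Big(I-d\,\frac{zz^\top}{|z|^2}\Big).
\]

\emph{The bumps.} Pick $x_*$ with $v=w_0(x_*)\ne0$, and distinct points $z_0,\dots,z_k\in(0,1)^d$ on a line parallel to $v$. If $z$ is parallel to $v$, then
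\[
\sK_0(z)v=-\frac{d-1}{|\mathbb S^{d-1}|\,|z|^{d}}\,v ,
\]
which is a strictly negative multiple of $v$. By continuity, there are disjoint closed balls $B_i\subset(0,1)^d$ around the $z_i$, an open cube $U\ni x_*$ and $c_1>0$ such that
\begin{equation}\label{eq:sign}
(-1)^k\,w_0(x)^\top\sK_0(y_{\pi(0)}-y_{\pi(1)})\cdots\sK_0(y_{\pi(k-1)}-y_{\pi(k)})\,w_0(x')\ge c_1
\end{equation}
for all $x,x'\in U$, all $y_i\in B_i$ and all permutations $\pi$ of $\{0,\dots,k\}$. For $k=0$ the matrix product is the identity. Choose smooth $\psi^i\ge0$ of integral one, supported in $B_i$, and set
\[
b=\delta\sum_{Q\in\cQ}\sum_{i=0}^k\xi_{Q,i}\,\psi^i_Q,\qquad\delta=\epsilon h^\ell,\qquad \xi_{Q,i}\in\{-1,1\}.
\]
By \eqref{eq:bumps}, a small fixed $\epsilon$ ensures that $1-b\in\cA$ and $\|b\|_\infty\le1/2$. Under $\mathbb P_+$, let the signs be uniform subject to $\prod_i\xi_{Q,i}=1$ for every $Q$. Define $\mathbb P_-$ in the same way, with every product equal to $-1$. Under both laws, different cells are independent, and any $k$ signs of one cell are independent and uniform.

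\emph{The pressures differ.} A monomial of degree at most $k+1$ in the signs has the same mean under both laws, unless it equals $\prod_i\xi_{Q,i}$ for some $Q$. Since $\Pi_0w_0=w_0$, \eqref{eq:J} gives
\[
\E_+J-\E_-J=2\delta^{k+1}\sum_{Q\in\cQ}\sum_\pi\big\langle w_0,\psi_Q^{\pi(0)}\Pi_0\psi_Q^{\pi(1)}\cdots\Pi_0\psi_Q^{\pi(k)}w_0\big\rangle+O(\delta^{k+2}).
\]
The bumps in each summand have disjoint supports, so every $\Pi_0$ acts through its kernel. Rescaling to the unit cube produces a factor $h^{d(k+1)}$ from the integrations and $h^{-dk}$ from the kernels. By \eqref{eq:sign}, $(-1)^k$ times each summand is at least $h^d(c_1-O(h^d))$. As $\#\cQ\gtrsim h^{-d}$, we obtain $|\E_+J-\E_-J|\gtrsim\delta^{k+1}$ for all small $h$.

\emph{The data agree.} Fix a realization of the layout with at most $k$ sensors in every cell of $\cQ$. The readings involve at most $k$ signs per cell. So $\hat J=\langle f,\hat u\rangle$ has the same law under $\mathbb P_+$ and $\mathbb P_-$, and therefore
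\[
\E_+|J-\hat J|+\E_-|J-\hat J|\ge|\E_+J-\E_-J|\gtrsim h^{(k+1)\ell}.
\]
Such realizations have probability at least $1/2$, and the layout is independent of the signs. The bound $|J-\hat J|\le\|f\|_2\|u-\hat u\|_2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper} (an optimal method)}\label{proof:upper}

We may assume that $m$ is large, since the zero output has bounded error. Put
\[
\gamma=\min\{\ell+1,\,2(k+1)\ell\},\qquad N=\lceil\gamma/\ell\rceil,\qquad S=\lceil d^{-1}\log_2m\rceil,\qquad\eta=2^{-S}\asymp m^{-1/d}.
\]
Then $2\le N\le2k+2$, and $N=2$ if $\ell\ge1$. We construct a method with error $\lesssim\Lambda(m)\eta^{\ell+1}+\eta^\gamma$.

\paragraph{Step 1: the layout.} For $s\ge1$, let $\varphi_s$ be the uniform probability density on the shell $\{2^{-s}\eta<|z|\le2^{1-s}\eta\}$. Let $\pi_s$ be probabilities proportional to $s^{-2}+(1+|s-S|)^{-2}$. The normalizing sum is bounded uniformly in $S$, so
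\begin{equation}\label{eq:varpi}
\pi_s^{-1/2}\lesssim\varpi(s):=1+\min\{s,|s-S|\}.
\end{equation}
A cluster is a walk $(Y_1,\dots,Y_k)$, where $Y_1$ is uniform and the increments are independent with density $\chi=\sum_{s\ge1}\pi_s\varphi_s$. We use $N$ independent batches of $m'=\lfloor m/(kN)\rfloor\asymp m$ independent clusters. For $k=1$ these are independent uniform points, and we add unused ones to reach $m$.

\paragraph{Step 2: expansion around a pilot.} Let $q=4N$ in the H\"older case and $q=2$ in the Sobolev case. Apply Lemma \ref{lem:pilot} to the starting points of one batch to obtain $\bar a$. Set
\[
\rho=1-a/\bar a,\qquad\zeta=\eta^\ell+\|\rho\|_q,\qquad\text{so that}\quad\E\zeta^q\lesssim\eta^{q\ell}.
\]
The value of $\rho$ is known at every sensor. Let $\Pi$ be as in Lemma \ref{lem:kernel}, and let $RG$ be the mean-zero function with $\Pi G=\bar a^{1/2}\nabla RG$. Put $F_\kappa=\bar a^{1/2}\nabla v_\kappa^{\bar a}$. Then, using Lemma \ref{lem:test} for the last bound,
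\begin{equation}\label{eq:R}
R\Pi=R,\qquad\|RG\|_{H^1}\lesssim\|G\|_2,\qquad\langle RG,\fb_\kappa\rangle=\langle F_\kappa,G\rangle,\qquad\|F_\kappa\|_\infty\lesssim|\kappa|^{-1}.
\end{equation}
Let $u=\cG(a)$, $\bar u=\cG(\bar a)$, $w=\bar a^{1/2}\nabla u$ and $\bar w=\bar a^{1/2}\nabla\bar u$. Both fields are bounded, by \eqref{eq:gradu}, and fixed by $\Pi$. The weak equations for $u$ and $\bar u$ say that $\Pi(1-\rho)w=\bar w$, that is, $w=\bar w+\Pi\rho w$. Iterating gives
\begin{equation}\label{eq:expansion}
u=\bar u+\sum_{n=1}^{N-1}u_n+R(\Pi\rho)^Nw,\qquad u_n=R(\Pi\rho)^n\bar w .
\end{equation}

In the H\"older case, H\"older's inequality and Lemma \ref{lem:kernel} give $\|(\Pi\rho)^Nw\|_{8/3}\lesssim\zeta^N\|w\|_8$. So the last term of \eqref{eq:expansion} has expected $L^2$ norm $\lesssim\eta^{N\ell}\le\eta^\gamma$. In the Sobolev case $N=2$, and the Gagliardo--Nirenberg inequality for $a-\bar a$ gives $\|\rho\|_\infty\lesssim\zeta^{1-d/(2\ell)}$. The last term then has norm $\lesssim\|\rho\|_\infty\|\rho\|_2$, with expectation $\lesssim\eta^{2\ell-d/2}\le\eta^{\ell+1}$.

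Our method outputs $\bar u$ plus estimates of $u_1,\dots,u_{N-1}$. From now on, expectations are conditional on the pilot unless stated otherwise.

\paragraph{Step 3: the linear term.} For $0<|\kappa|\le1/\eta$, estimate $\langle u_1,\fb_\kappa\rangle=\int\rho\,\bar w\cdot F_\kappa$ by the average over the starting points of a new batch. Estimate the other coefficients by zero. By \eqref{eq:fourier} and \eqref{eq:R}, the mean squared error is
\[
\lesssim\zeta^2\Big(\eta^2+m^{-1}\sum_{0<|\kappa|\le1/\eta}|\kappa|^{-2}\Big)\lesssim\zeta^2\eta^2\Lambda(m)^2 .
\]
After averaging over the pilot, this term contributes $\lesssim\Lambda(m)\eta^{\ell+1}$ to the error. The theorem is thus proved for $\ell\ge1$.

For the rest of the proof, $X=C^\ell$ with $\ell<1$, and we fix $n$ with $2\le n\le N-1\le2k+1$. Put $\theta=\gamma-n\ell$. Then
\begin{equation}\label{eq:theta}
0<\theta\le1-\ell,\qquad\theta\le(2k+2-n)\ell .
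\end{equation}
It suffices to estimate $u_n$ with root mean squared error $\lesssim\zeta^n\eta^\theta$, because the average of this bound over the pilot is $\lesssim\eta^\gamma$.

\paragraph{Step 4: reduction to chains.}

\begin{lemma}\label{lem:chains}
The function $u_n$ is a finite linear combination, with coefficients depending only on $n$ and $k$, of \emph{chains}
\begin{equation}\label{eq:chain}
R\,\rho^{\mu_0}C^{(\nu_1)}\rho^{\mu_1}\cdots C^{(\nu_j)}\rho^{\mu_j}\bar w,\qquad\sum_{i=0}^j\mu_i+\sum_{e=1}^j\nu_e=n,
\end{equation}
with integers $\mu_i\ge0$. Each chain is of one of two types:
\begin{enumerate}
\item[\textup{(a)}] $0\le j\le n-2$, and every $\nu_e$ equals $1$;
\item[\textup{(b)}] $j=n-1$, and $\nu_e=2$ for $e=\min\{j,k\}$, while every other $\nu_e$ equals $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define a linear map on homogeneous polynomials of degree $n$ in $t_0,\dots,t_j$ by
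\[
\cL_j(t_0^{r_0}\cdots t_j^{r_j})=R\rho^{r_0}\Pi\rho^{r_1}\cdots\Pi\rho^{r_j}\bar w .
\]
Then $u_n=\cL_{n-1}(t_0\cdots t_{n-1})$, and \eqref{eq:chain} is the image of $\prod_it_i^{\mu_i}\prod_e(t_e-t_{e-1})^{\nu_e}$. Recall that $R\Pi=R$, $\Pi^2=\Pi$ and $\Pi\bar w=\bar w$. So if a monomial omits a variable, its image under $\cL_j$ is the image under $\cL_{j-1}$ of a monomial of degree $n$. By induction on $j$, we may therefore work modulo monomials that omit a variable. Let $D_j=\prod_{e=1}^j(t_e-t_{e-1})$.

First let $j=n-1$. The coefficient of $\prod_{i\ne l}t_i$ in $D_j$ is $(-1)^l$. Hence, for any edge $e$, the coefficient of $t_0\cdots t_j$ in $(t_e-t_{e-1})D_j$ is $2(-1)^e$. Every other monomial of degree $n$ omits a variable. Choosing $e=\min\{j,k\}$ gives a chain of type (b).

Now let $j\le n-2$ and $r_0,\dots,r_j\ge1$. Expand
\[
t_0^{r_0}\prod_{e=1}^j\big(t_e^{r_e}-t_{e-1}^{r_e}\big).
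\]
One term is $t_0^{r_0}\cdots t_j^{r_j}$. Any other term omits $t_e$, where $e$ is the largest index at which the second summand was chosen. The displayed polynomial is a multiple of $D_j$, so its image is a combination of chains of type (a).
\end{proof}

It remains to estimate one chain. By Lemma \ref{lem:kernel}, it is an integral over vertices $x_0,\dots,x_j$, in which edge $e$ joins $x_{e-1}$ to $x_e$. Note that $j\le2k$.

\paragraph{Step 5: decomposition by edge length.} Write $C^{(\nu)}=\sum_{s\ge0}C_s^{(\nu)}$. Here $C_0^{(\nu)}$ keeps the part of the kernel with $|x-y|>\eta$, and $C_s^{(\nu)}$ for $s\ge1$ keeps the part with $x-y$ in the $s$-th shell. We fix bounded Borel versions of these kernels. Let $\varphi_0$ be the probability density proportional to $|z|^{-2d}1_{|z|>\eta}$. Since $\|\rho\|_{C^\ell}\lesssim1$, Lemma \ref{lem:kernel} gives
\begin{equation}\label{eq:pieces}
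\begin{aligned}
|C_s^{(\nu)}(x,y)|&\lesssim(\zeta2^{-s\ell})^\nu\varphi_s(x-y),\qquad \|\varphi_s\|_\infty\lesssim m2^{sd}\qquad(s\ge1),\\
|C_0^{(\nu)}(x,y)|^2&\lesssim m\,(|\rho(x)|+|\rho(y)|)^{2\nu}\varphi_0(x-y).
\end{aligned}
\end{equation}

Give the factor $\rho$ degree $1$ and weight $\zeta$. Give the factor $C_s^{(\nu)}$ degree $\nu$ and weight $(\zeta2^{-s\ell})^\nu$. For a product $T$ of such factors, let $\deg T$ be the sum of the degrees and $M(T)$ the product of the weights. For $0\le i\le n$ and a random field $v$, define
\[
\frac1{q_i}=\frac18+\frac i{4N},\qquad\tn v_i=\big\|(\E|v|^2)^{1/2}\big\|_{q_i}.
\]
Then $2<q_i\le8$, the norms decrease as $i$ increases, and $1/q_i+1/q_{n-i}\le1/2$. We claim that, as long as the indices are at most $n$,
\begin{align}
\tn{Tv}_{i+\deg T}&\lesssim M(T)\,\tn v_i,\label{eq:op}\\
\Big\|\Big(\frac1m\int|C_s^{(\nu)}(\cdot,y)|^2g(y)^2\,dy\Big)^{1/2}\Big\|_{q_{i+\nu}}&\lesssim2^{sd/2}M(C_s^{(\nu)})\,\|g\|_{q_i}.\label{eq:square}
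\end{align}

It is enough to check \eqref{eq:op} for single factors. For $\rho$ it is H\"older's inequality. For $C^{(\nu)}_s$ with $s\ge1$ it follows from \eqref{eq:pieces} and the inequalities of Minkowski and Young. By the Marcinkiewicz--Zygmund theorem \cite[Section 5.5]{Grafakos}, a bounded operator on $L^{q_i}$ remains bounded on Hilbert-space-valued functions. So $\Pi$ is bounded in each norm $\tn\cdot_i$, and $\tn{C^{(\nu)}v}_{i+\nu}\lesssim\zeta^\nu\tn v_i$. Subtracting the pieces with $s\ge1$, whose weights are summable, proves \eqref{eq:op} for $C_0^{(\nu)}$.

For \eqref{eq:square}, use \eqref{eq:pieces}, H\"older's inequality, and the bound $\|(\varphi*g^2)^{1/2}\|_r\le\|g\|_r$, valid for probability densities $\varphi$ and $r\ge2$. Finally, the adjoint of $C_s^{(\nu)}$ is $(-1)^\nu C_s^{(\nu)}$, so \eqref{eq:op} also holds for adjoints of products.

For $\mathbf s=(s_1,\dots,s_j)\in\{0,1,\dots\}^j$, put
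\[
G_{\mathbf s}=\rho^{\mu_0}C_{s_1}^{(\nu_1)}\cdots C_{s_j}^{(\nu_j)}\rho^{\mu_j}\bar w,\qquad
M_{\mathbf s}=\zeta^n2^{-\ell\sum_e\nu_es_e},\qquad\Omega_{\mathbf s}=\prod_{e=1}^j\varpi(s_e).
\]
By \eqref{eq:op}, $\|G_{\mathbf s}\|_2\lesssim M_{\mathbf s}$. The chain \eqref{eq:chain} equals the absolutely convergent sum $\sum_{\mathbf s}RG_{\mathbf s}$.

\paragraph{Step 6: cutting and sampling.} Fix $\mathbf s$. Cut every edge with $s_e=0$, and in addition:
\begin{itemize}
\item if $k\le j<2k$, cut an edge with the least $s_e$ in $I=\{j+1-k,\dots,k\}$;
\item if $j=2k$, cut the edges $k$ and $k+1$.
\end{itemize}
If $j<k$, no further cut is made. In all cases the chain falls into blocks of at most $k$ vertices. Let $\sigma=\sigma(\mathbf s)$ be the sum of $s_e$ over the cut edges, and write
\[
G_{\mathbf s}=A_0B_1A_1\cdots B_bA_b\bar w ,
\]
where the $B_i$ are the cut edges and the $A_i$ are the blocks. There are at most $n\le N-1$ blocks, so each can be given its own batch, different from that of the pilot.

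A block $A$ with $r$ vertices has the form $(Av)(y_1)=\int W(y)v(y_r)\,dy_2\cdots dy_r$. The matrix $W(y)$ is determined by $\bar a$, the points $y_1,\dots,y_r$ and the readings there. For $r=1$ there is no integration. Put $\chi_r(y)=\prod_{i<r}\chi(y_{i+1}-y_i)$, and define the random vector measure
\[
\hat Av=\frac1{m'}\sum_{Y}\frac{W(Y_1,\dots,Y_r)}{\chi_r(Y_1,\dots,Y_r)}\,v(Y_r)\,\boldsymbol\delta_{Y_1},
\]
where $Y$ runs over the batch of $A$ and $\boldsymbol\delta$ is the Dirac mass.

Let $v$ be independent of this batch. Every uncut edge has $s_e\ge1$, so $\chi_r>0$ wherever $W\ne0$. Thus $\hat Av$ has conditional mean $Av$ given $v$. The variance formula for an average of independent terms gives, for deterministic $g$,
\begin{equation}\label{eq:mc}
\E\Big|\int g\,d(\hat Av-Av)\Big|^2\le\frac1{m'}\int|g|^2(A^\sharp v)^2,\qquad
(A^\sharp v)(y_1)^2:=\int\frac{|W(y)|^2}{\chi_r(y)}\,\E|v(y_r)|^2\,dy_2\cdots dy_r .
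\end{equation}
By \eqref{eq:varpi} and \eqref{eq:pieces}, an uncut edge satisfies $|C_s^{(\nu)}|^2/\chi\lesssim\varpi(s)^2M(C_s^{(\nu)})^2\varphi_s$. Applying the inequalities of H\"older and Young along the block gives
\begin{equation}\label{eq:sharp}
\|A^\sharp v\|_{q_{i+\deg A}}\lesssim M(A)\prod_{e\in A}\varpi(s_e)\;\tn v_i .
\end{equation}

Now define
\[
v_b=\bar w,\qquad v_{i-1}=B_i\hat A_iv_i\quad(1\le i\le b),\qquad\hat G_{\mathbf s}=\hat A_0v_0 .
\]
The operators $B_i$ have bounded kernels, so they act on measures. In $\hat G_{\mathbf s}$ the function $\rho$ is evaluated only at sensors, so $\hat G_{\mathbf s}$ is computable from the data. Each $v_i$ is independent of the batch of $A_i$.

Split $v_{i-1}=B_iA_iv_i+B_i(\hat A_i-A_i)v_i$. Bound the first term by \eqref{eq:op}. For the second, use \eqref{eq:mc} with $g=B_i(x,\cdot)$, then \eqref{eq:square} and \eqref{eq:sharp}. If $B_i$ has scale $s$, we obtain
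\begin{equation}\label{eq:recursion}
\tn{v_{i-1}}_{l+\deg(B_iA_i)}\lesssim2^{sd/2}M(B_iA_i)\prod_{e\in A_i}\varpi(s_e)\;\tn{v_i}_l .
\end{equation}
With $T_0$ the identity and $T_i=A_0B_1\cdots A_{i-1}B_i$, telescoping gives
\[
\langle F_\kappa,\hat G_{\mathbf s}-G_{\mathbf s}\rangle=\sum_{i=0}^b\big\langle T_i^*F_\kappa,(\hat A_i-A_i)v_i\big\rangle .
\]
Let $l=\deg T_i$. By \eqref{eq:mc} and H\"older's inequality, the $i$-th summand has root mean square
\[
\lesssim m^{-1/2}\,\|T_i^*F_\kappa\|_{q_l}\,\|A_i^\sharp v_i\|_{q_{n-l}} .
\]
The first norm is $\lesssim M(T_i)/|\kappa|$, by \eqref{eq:R} and \eqref{eq:op}. The second is $\lesssim2^{\sigma d/2}\Omega_{\mathbf s}M_{\mathbf s}/M(T_i)$, by \eqref{eq:sharp} and repeated use of \eqref{eq:recursion}. Therefore
\begin{equation}\label{eq:coefficient}
\E\langle F_\kappa,\hat G_{\mathbf s}-G_{\mathbf s}\rangle^2\lesssim\frac{2^{\sigma d}}{m|\kappa|^2}\,M_{\mathbf s}^2\Omega_{\mathbf s}^2 .
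\end{equation}

Put $K=2^{S-\sigma}$, so that $2^{\sigma d}/m\asymp K^{-d}$. We estimate $RG_{\mathbf s}$ by
\[
\hat u_{\mathbf s}=\sum_{0<|\kappa|\le K}\langle F_\kappa,\hat G_{\mathbf s}\rangle\,\fb_\kappa .
\]
If $\sigma>S$, this is zero and the error is $\lesssim M_{\mathbf s}$. If $\sigma\le S$, the omitted modes have norm $\lesssim M_{\mathbf s}/K$, by \eqref{eq:fourier} and \eqref{eq:R}. The retained modes have root mean squared error $\lesssim M_{\mathbf s}\Omega_{\mathbf s}\Lambda(K)/K$, by \eqref{eq:fourier} and \eqref{eq:coefficient}. In both cases,
\begin{equation}\label{eq:onescale}
\big(\E\|\hat u_{\mathbf s}-RG_{\mathbf s}\|_2^2\big)^{1/2}\lesssim M_{\mathbf s}\Omega_{\mathbf s}\,(1+|\sigma-S|)\min\{1,2^{\sigma-S}\}.
\end{equation}

\paragraph{Step 7: summation over scales.} We claim that for every $\sigma\ge0$,
\begin{equation}\label{eq:count}
\sum_{\mathbf s:\,\sigma(\mathbf s)=\sigma}M_{\mathbf s}\Omega_{\mathbf s}\lesssim\zeta^n\,2^{-(2k+2-n)\ell\sigma}(1+|\sigma-S|)^k .
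\end{equation}
An edge whose scale is summed without restriction contributes at most $\sum_{s\ge0}2^{-\ell s}(1+s)\lesssim1$. If $j<k$, then $\sigma(\mathbf s)=0$ for all $\mathbf s$, and the claim follows.

If $k\le j<2k$, then $\sigma(\mathbf s)=\min_{e\in I}s_e$. Each $e\in I$ therefore contributes at most
\[
\sum_{s\ge\sigma}2^{-\ell\nu_es}(1+|s-S|)\lesssim2^{-\ell\nu_e\sigma}(1+|\sigma-S|).
\]
Here $\#I=2k-j\le k$. For type (a), $\sum_{e\in I}\nu_e=2k-j\ge2k+2-n$. For type (b), the doubled edge $k$ belongs to $I$, so $\sum_{e\in I}\nu_e=2k-j+1=2k+2-n$. The claim follows for both types.

If $j=2k$, then $n=2k+1$, the chain has type (b), $\nu_k=2$ and $\sigma=s_k+s_{k+1}$. These two edges contribute at most
\[
2^{-\ell\sigma}\sum_{s=0}^\sigma2^{-\ell s}(1+s)(1+s+|\sigma-S|)\lesssim2^{-\ell\sigma}(1+|\sigma-S|).
\]
This completes the proof of \eqref{eq:count}.

We estimate the chain by $\sum_{\mathbf s}\hat u_{\mathbf s}$. Only finitely many terms are nonzero, since the cut edges must have scale at most $S$, and the other edges must have scales that occur in the clusters. By the triangle inequality, \eqref{eq:theta}, \eqref{eq:onescale} and \eqref{eq:count}, the root mean squared error is
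\[
\lesssim\zeta^n\,2^{-\theta S}\sum_{i\in\Z}(1+|i|)^{k+1}\,2^{-\theta i}\min\{1,2^i\}\lesssim\zeta^n\eta^\theta .
\]
The series converges because $0<\theta<1$. Different scales, chains and orders are combined only through the triangle inequality, so they may share the same batches. This is the bound required in Step 3, and Theorem \ref{thm:upper} follows.\qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:grids}}\label{proof:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, we may assume that $p$ is large. Choose $K\asymp p^{1/d}$ so that $P_K$ has rank at most $p$, and apply $P_K$ to the output of the method in Theorem \ref{thm:upper}. By \eqref{eq:trunk}, this adds $O(p^{-(\ell+1)/d})$ to the error. Lemma \ref{lem:realize} turns the resulting method into a VIDON.

The outputs \eqref{eq:vidon} lie in an affine space of dimension at most $p$. So Theorem \ref{thm:linear} gives the first two terms of the lower bound, and the second term holds for every method.

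For the third term, take any $k$-cluster layout with at most $m$ sensors. With $U$ and $h_0$ from Theorem \ref{thm:parity}, choose $h\le h_0$ such that $1/h\in\N$, $\#\cQ_h\ge4m^2$ and $h\asymp m^{-2/d}$. Let $n_Q$ be the expected number of clusters that meet $Q$. Then $\sum_Qn_Q\le m$, so the family
\[
\cQ=\{Q\in\cQ_h:\ n_Q\le2m/\#\cQ_h\}
\]
contains at least half of $\cQ_h$. By independence of the clusters, the probability that some cell of $\cQ$ meets two of them is at most
\[
\sum_{Q\in\cQ}n_Q^2\le2m^2/\#\cQ_h\le1/2 .
\]
Outside this event, every cell of $\cQ$ holds at most $k$ sensors. Theorem \ref{thm:parity} gives error $\gtrsim m^{-2(k+1)\ell/d}$ for every method.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grids}]
For (i), apply Theorem \ref{thm:parity} with $k=0$. Choose $h\le h_0$ with $h\asymp m^{-1/d}$ and $\#\cQ_h\ge2m$, and let $\cQ$ consist of the cells that avoid the fixed set. For (ii), apply it with $k=1$ and $\cQ=\cQ_h$, on a refinement of the given grid by a constant factor large enough that $h\le h_0$.
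\end{proof}

\end{document}
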